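# Listing the Pareto Optimal Policies of Bounded-Parameter Markov Decision Processes: Delay Bounds and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process with interval parameters, a policy has a worst, an average and a best value in every state. Scheftelowitsch, Buchholz, Hashemi and Hermanns gave an algorithm that finds all pure policies that are Pareto optimal for these values. For $n$ states and $m$ actions, its only known bound is $O(m^n)$ policies, however small the result. They conjectured that a local search suffices.

We give an exact algorithm whose delay between outputs is $m^c$ times a polynomial, where $c$ is the largest number of states with a choice in one strongly connected component. Acyclic models are thus solved with polynomial delay and space. The conjecture holds for acyclic transition graphs and fails for all others.

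We also give matching hardness results. Unless FPT = W[1], a recursively enumerable class of transition graphs admits an output-polynomial algorithm only if its components have bounded size. Lowering the base $m$, even at a cost polynomial in the output, is equivalent to an exponential speedup for circuit satisfiability.

## 1 Introduction

Markov decision processes (MDPs) describe systems whose random evolution is steered by actions [2]. If probabilities and rewards are only known to lie in intervals, one obtains a bounded-parameter MDP [3]. A policy then has a range of values, and a policy that is best at one end of this range may be poor at the other. Scheftelowitsch et al. [1] therefore compare policies by their worst, average and best values in all states at once, and ask for all pure policies that are not dominated.

Their main theorem states that a breadth-first search through the policies returns exactly this set. Since the set can be exponentially large, the running time should be measured against the size of the output. No such guarantee is given in [1], and the complexity is left open. The authors also propose a heuristic and make two conjectures. The first is that an incomplete set of Pareto optimal policies always has a new, undominated policy one action change away. The second is that the heuristic is exact.

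**Related work.** Dynamic programming for MDPs with vector rewards is studied in [4, 5]. The enumeration methods of [6, 7] use the polytope that arises from one transition law and one initial distribution, and compare against randomized policies. They do not apply to the order considered here. Feinstein et al. [8] treat the values of all states together and derive a set-valued Bellman equation, without running-time bounds.

Meeting prescribed value bounds with a pure policy is NP-hard for vector rewards [9]. The source files of [1] contain a subset-sum reduction for the interval model, and the thesis [10] gives hardness results for uncertain MDPs. That reduction does not bound the cost of enumeration: it uses acyclic models, which we solve with polynomial delay.

We borrow several ideas. Dai et al. [11] solve scalar MDPs component by component. Bökler et al. [12] prove hardness of enumeration for shortest paths by adding two solutions that dominate every unsuccessful candidate. The new difficulty in our setting is that two policies must dominate exponentially many others *in every state*. We also use the simulation of gates by choices and random moves [13], and Berkowitz's elimination of negations [14].

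**Our Contribution.** We strengthen the main theorem of [1] in three ways.

First, we list the same set with delay $m^c$ times a polynomial (Theorem 3.2). This takes polynomial time on some instances where the earlier algorithm needs exponential time from every starting policy (Proposition 3.3).

Second, we settle both conjectures. Changing $c$ actions always suffices, and changing fewer can fail on every graph with a component of size $c$. The heuristic fails already with two states (Theorems 3.4 and 4.2).

Third, we show that the exhaustive search which our algorithm still performs inside a component is hard to avoid. We determine the tractable classes of graphs, assuming FPT ≠ W[1] (Theorem 4.3). We also prove, unconditionally, that the best possible exponent equals that of circuit satisfiability (Theorem 4.5). No result relies on the Exponential Time Hypothesis, for which refutations were announced in 2026 (see [15]).

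All proofs are in the appendix.

## 2 Mathematical Preliminaries

Vectors are compared componentwise, and $u>_P u'$ means $u\ge u'$ and $u\ne u'$. The worst, average and best scenarios have indices $k=-1,0,1$, and triples are written in this order.

**Definition 2.1 (Stochastic bounded-parameter MDP [1]).** An *SBMDP* has a set $S$ of $n$ states, nonempty action sets $A_s$ of size at most $m$, and a discount factor $\gamma\in(0,1)$. Each pair $(s,a)$ has

- a set $U(s,a)$ of all probability vectors between given lower and upper bounds,
- a mean vector $\bar p(s,a)\in U(s,a)$,
- lower, mean and upper rewards $0\le r_{-1}(s,a)\le r_0(s,a)\le r_1(s,a)$.

In [1] the means come from a distribution on the parameters. Only the means affect the objectives, so we take them as input. All data are rational, and $L$ is their total bit length. For $u\in\mathbb R^S$ let

$$
Q_k(s,a,u)=r_k(s,a)+\gamma\cdot
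\begin{cases}
\min_{p\in U(s,a)}p\cdot u,&k=-1,\\
\bar p(s,a)\cdot u,&k=0,\\
\max_{p\in U(s,a)}p\cdot u,&k=1.
\end{cases}
$$

Each $Q_k$ is monotone in $u$. Adding $t$ to all entries of $u$ adds $\gamma t$ to $Q_k$.

All policies in this paper are *pure*: a policy $\pi$ chooses one action $\pi(s)\in A_s$ per state. Its value $v_k^\pi$ is the unique solution of $u(s)=Q_k(s,\pi(s),u)$ for $s\in S$. We write $v^\pi\in\mathbb R^{3n}$ for all its values and $v^\pi(s)\in\mathbb R^3$ for those at $s$. As in [1], the *gradient* $\nabla(\pi,s,a)$ is the triple with entries $Q_k(s,a,v_k^\pi)-v_k^\pi(s)$.

A policy can be evaluated exactly in polynomial time (cf. [16]). Indeed, $v_1^\pi$ is the least $u$ with $u(s)\ge Q_1(s,\pi(s),u)$ for all $s$, and dualizing the inner maxima gives a linear program of polynomial size. The worst case is symmetric, and the average case is a linear system.

**Definition 2.2 (Pareto frontier [1]).** A policy $\sigma$ *dominates* $\pi$ if $v^\sigma>_Pv^\pi$. The *frontier* $\mathcal P_{\rm Pareto}$ consists of the undominated policies, and $\mathcal V_{\rm Pareto}$ is the set of their value vectors.

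**Definition 2.3 (Transition graph).** The *transition graph* has an edge $s\to t$ if $s\ne t$ and some action at $s$ has a positive upper bound for moving to $t$. Its strongly connected components $C_1,\dots,C_q$ are numbered so that no edge leaves $S_j=C_1\cup\dots\cup C_j$. We put

$$
c=\max_j|\{s\in C_j:|A_s|\ge2\}|,\qquad W=\max_j\prod_{s\in C_j}|A_s|\le m^c .
$$

Self-loops are thus unrestricted, also in acyclic models. For a digraph $G$, let $c(G)$ be the size of its largest strongly connected component. Every model with graph $G$ has $c\le c(G)$.

The *delay* of an algorithm is the longest time before the first output, between two outputs, or after the last. An algorithm is *output-polynomial* if its total time is polynomial in $L$ and $|\mathcal P_{\rm Pareto}|$.

## 3 Computation of the Pareto Frontier

Since no edge leaves $S_j$, this set forms an SBMDP of its own. A policy $\alpha$ on $S_{j-1}$ and a choice $\beta$ of actions on $C_j$ combine to a policy $\alpha\beta$ on $S_j$. We call $\beta$ *efficient for* $\alpha$ if no $\alpha\beta'$ dominates $\alpha\beta$.

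**Lemma 3.1.** *A policy $\pi$ is Pareto optimal if and only if $\pi|_{C_j}$ is efficient for $\pi|_{S_{j-1}}$ for every $j$.*

An efficient choice therefore never has to be withdrawn, and a depth-first search meets no dead ends. Algorithm 1 carries out this search, starting with List$(1,\emptyset)$.

**Algorithm 1.** Exact listing of $\mathcal P_{\rm Pareto}$

```
1  function List(j, α)
2     if j > q then output α and return
3     X ← { (β, value vector of αβ) : β a choice of actions on C_j }
4     while X is not empty do
5        select (β, u) in X with the largest sum of entries of u
6        delete (β, u) and all (β', u') with u >_P u' from X
7        List(j+1, αβ)
```

**Theorem 3.2.** *Algorithm 1 outputs exactly the policies in $\mathcal P_{\rm Pareto}$, each once. Its delay and its space are at most*

$$W\cdot\operatorname{poly}(L)\le m^c\cdot\operatorname{poly}(L).$$

*If line 6 also deletes entries with $u'=u$, it outputs one policy for each vector in $\mathcal V_{\rm Pareto}$, within the same bounds.*

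The delay is polynomial for acyclic models, which include finite-horizon models with time in the state. It is also polynomial if $c$ is bounded, or if $m$ is bounded and $c=O(\log L)$. The gain over [1] can be exponential.

**Proposition 3.3.** *For all $m\ge2$ and $n\ge3$ there is an acyclic SBMDP of size $\operatorname{poly}(n,m)$ with two Pareto optimal policies on which the exact algorithm of [1] generates at least $m^{(n-2)/2}$ policies, from every starting policy.*

Lemma 3.1 also tells us how far a local search has to look.

**Theorem 3.4.** *Let $\emptyset\ne F\subsetneq\mathcal P_{\rm Pareto}$. There is a policy outside $F$ that is dominated by no member of $F$ and differs from some member of $F$ in at most $c$ states.*

The first conjecture of [1] is this statement with $1$ in place of $c$. It therefore holds for acyclic models.

## 4 Lower Bounds

Throughout this section $\gamma\in(0,1)$ is an arbitrary fixed rational.

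We specify models by *signed* reward triples, which need be neither nonnegative nor ordered. If $R$ bounds their absolute values, adding $(k+2)R$ to every $r_k(s,a)$ gives a valid SBMDP. This adds $(k+2)R/(1-\gamma)$ to every entry of every $v_k^\pi$, so dominance and gradients are unchanged. All mean parameters below are the centers of their uncertainty sets, as under uniform distributions.

### 4.1 The Model of a Perturbed Random Walk

Let $G$ be a digraph on $S$ with a component $C$ of size at least two. Fix $h\in C$ and put $D=C\setminus\{h\}$. We encode the following *list-sum problem*. Given nonempty finite sets $Z_s$ of nonnegative integers for $s\in D$, and an integer $T$, is there an $x\in\prod_sZ_s$ whose sum $\Sigma(x)$ equals $T$?

Let $x^-$ and $x^+$ consist of the smallest and the largest elements of the lists. Put

$$
b_{-1}=\Sigma(x^+)-T+\tfrac12,\qquad b_1=T-\Sigma(x^-)+\tfrac12,\qquad b_0=\tfrac12(b_{-1}+b_1).
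$$

Let $P$ be the matrix whose row $s$ is uniform on $s$ and its successors in $G$. Put $\Gamma=(I-\gamma P)^{-1}$ and $g(s)=\Gamma(s,h)$. Then $g(h)\ge1$. For $s\in D$ we have $\Gamma(h,s)>0$ and $0<g(s)=\gamma(Pg)(s)$. Hence $s$ has a successor $s'$ with $d_s=g(s')-g(s)>0$, and we fix one.

Let $B\ge10$ be the least integer that bounds $n$, $1/\gamma$, $1/(1-\gamma)$, $\Sigma(x^+)$, all $|b_k|$, and all $1/d_s$ and $1/\Gamma(h,s)$ for $s\in D$. Put $\varepsilon=B^{-10}$. The actions are as follows.

- A state outside $C$ has one action, with its row of $P$ and reward $0$.
- The state $h$ has three actions, all with its row of $P$. The action *safe* has rewards $(3,2,1)$, *bold* has rewards $(1,2,3)$, and *test* has rewards $r_k=1+\varepsilon b_k/g(h)$.
- A state $s\in D$ has one action for each $z\in Z_s$. With $w=z/\Gamma(h,s)$, its rewards are $r_k=-2k\varepsilon w$. It uses its row of $P$, except that the entries for $s$ and $s'$ may deviate by up to $\varepsilon w/(\gamma d_s)$.

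The deviation is at most $B^{-6}<1/n$, so the intervals are valid. The model has graph $G$ and can be built in polynomial time. We write a policy as $(y,x)$, where $y$ is the action at $h$. Let $\pi_{\rm safe}=(\text{safe},x^-)$ and $\pi_{\rm bold}=(\text{bold},x^+)$.

The action at $h$ decides whether the scenarios are in conflict elsewhere. Under *safe*, the worst and the best case both prefer small numbers. Under *bold*, both prefer large ones. They disagree only under *test*.

**Lemma 4.1.** *The policies $\pi_{\rm safe}$ and $\pi_{\rm bold}$ are Pareto optimal. Neither dominates a policy $(\mathrm{test},x)$ with $\Sigma(x)=T$. Every remaining policy is dominated by one of them. In particular, $|\mathcal P_{\rm Pareto}|\ge3$ if and only if the list-sum instance is solvable.*

**Theorem 4.2.** *For every digraph $G$ with $c(G)\ge2$ there is an SBMDP with graph $G$, $m=3$, and exactly three Pareto optimal policies, two of which form a set $F$ with the following properties.*

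*(a) Every policy outside $F$ that no member of $F$ dominates differs from both members in $c(G)$ states.*

*(b) The heuristic of [1], started as prescribed there from Pareto optimal maximizers of the three scenarios, returns only $F$.*

Thus Theorem 3.4 is sharp on every graph. Both conjectures of [1] fail for a model with two states and three actions.

**Theorem 4.3.** *(a) Deciding whether $|\mathcal P_{\rm Pareto}|\ge3$ is NP-hard for $m=3$. This holds even on directed cycles, and on paths with edges in both directions.*

*(b) Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal G$ be a recursively enumerable class of digraphs. The frontier of SBMDPs with graph in $\mathcal G$ can be computed in output-polynomial time if and only if $c(G)$ is bounded on $\mathcal G$. In that case it can be listed with polynomial delay and space.*

The theorem remains true if all states must have the same number of actions, as in [1]. One pads the action sets with copies that have lower rewards. By Lemma A.1, no Pareto optimal policy uses a copy.

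### 4.2 The Model of a Monotone Circuit

To determine the exponent, we need a model that spends its choices only on the inputs of a computation.

Let $m\ge2$ and $x\in\{0,\dots,m-1\}^N$. Let $\Psi$ be a circuit of depth $d\ge1$ with AND gates and binary OR gates. Its inputs are tests $[x_i\ge a]$ with $0\le a\le m$, which include both constants. Let $K\ge3$ be the least integer greater than $(2/\gamma)^d$, and put

$$
z_a=K^{a-m},\qquad \tau=\gamma^2K^{-m-1},\qquad \bar z(x)=\frac1N\sum_{i=1}^N z_{x_i}.
$$

Given a rational budget $\mu\in(0,\frac12]$, call $x$ *feasible* if $\Psi(x)=1$ and $\bar z(x)<\mu$. The model is given by the following table.

| State | Action | Next state | Signed reward $r_k$ |
|---|---|---|---|
| sink $o$ | – | $o$ | $0$ |
| variable $i$ | $a\in\{0,\dots,m-1\}$ | $h$ with probability in $[\frac12-z_a,\frac12+z_a]$, else $o$ | $-\gamma/2-2k\gamma z_a$ |
| input $[x_i\ge a]$ | – | variable $i$ with probability $K^{-a}$, else $o$ | $0$ |
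| OR gate | – | uniform on its two arguments | $0$ |
| AND gate | – | any distribution on its arguments | $0$ |
| $t_0$ | – | uniform on the variables | $\gamma^2\mu$ |
| $t_1$ | – | output gate | $-\gamma\tau$ |
| $h$ | stop | $o$ | $(3,2,1)$ |
| $h$ | go | $h'$ | $0$ |
| $h'$ | stop | $o$ | $(1,2,3)/\gamma$ |
| $h'$ | go | any distribution on $\{t_0,t_1\}$ | $1/\gamma$ |

Here $c\le N+2$. We write a policy as $(y,y',x)$, where $y$ and $y'$ are the actions at $h$ and $h'$. If $h$ has signed value $u$ in scenario $k$, then variable $i$ has value

$$
\gamma\Big(\frac{u-1}{2}+k\,z_{x_i}(|u|-2)\Big).\tag{1}
$$

**Lemma 4.4.** *A policy has signed values $v_{-1}(h)>1$ and $v_1(h)>1$ if and only if it is $(\mathrm{go},\mathrm{go},x)$ with $x$ feasible. If a feasible $x$ exists, some Pareto optimal policy has this form. Otherwise $|\mathcal P_{\rm Pareto}|\le3$.*

**Theorem 4.5.** *Fix $m\ge2$ and a rational $\delta\ge0$. The following are equivalent.*

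*(i) The frontier of SBMDPs with at most $m$ actions per state can be computed in time $m^{\delta c}\operatorname{poly}(L,|\mathcal P_{\rm Pareto}|)$.*

*(ii) Satisfiability of Boolean circuits with $\nu$ inputs and size $M$ can be decided in time $2^{\delta\nu}\operatorname{poly}(M)$.*

Theorem 3.2 achieves $\delta=1$. By a theorem of Williams [17], statement (ii) for any $\delta<1$ implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. The case $\delta=0$ says that an output-polynomial algorithm exists if and only if P = NP.

The hardness persists when a constant error is allowed.

**Corollary 4.6.** *Unless $\mathrm P=\mathrm{NP}$, there is an $\eta>0$, depending only on $\gamma$, for which the following task cannot be solved in time $\operatorname{poly}(L,|\mathcal P_{\rm Pareto}|)$. Given an SBMDP with $m=2$ and rewards in $[0,1]$, find a set $F$ of policies such that every policy $\pi$ has some $\sigma\in F$ with $v^\sigma\ge v^\pi-\eta\mathbf 1$.*

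## 5 Conclusions

The strongly connected components govern both the cost of listing the pure Pareto frontier and the radius that a local search needs. Lemma 3.1 and Theorem 3.4 use only monotonicity and discounting, so they carry over to any finite number of scenarios.

The models behind Theorem 4.5 contain many states without a choice. It remains open what the best exponent is in terms of the total number of states, or on particular graphs such as those of birth–death queues.

## Appendix

## A Proofs of the Stated Results

We first record a form of the standard policy improvement argument.

**Lemma A.1.** *Suppose that every state $s$ satisfies $v^\pi(s)\le v^\sigma(s)$ or $\nabla(\sigma,s,\pi(s))\le0$. Then $v^\pi\le v^\sigma$. If moreover some state has $v^\pi(s)\ne v^\sigma(s)$ or $\nabla(\sigma,s,\pi(s))\ne0$, then $\sigma$ dominates $\pi$.*

*Proof.* Fix $k$, and suppose that $\Delta=\max_s(v_k^\pi(s)-v_k^\sigma(s))$ is positive. At a maximizing state $s$ the first alternative fails, so

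$$
v_k^\pi(s)=Q_k(s,\pi(s),v_k^\pi)\le Q_k(s,\pi(s),v_k^\sigma)+\gamma\Delta\le v_k^\sigma(s)+\gamma\Delta .
$$

This gives $\Delta\le\gamma\Delta$, a contradiction. For the last claim, note that $v^\pi=v^\sigma$ forces all gradients $\nabla(\sigma,s,\pi(s))$ to vanish. ∎

The gradient condition holds automatically wherever $\pi(s)=\sigma(s)$. We also use the following fact about policies $\alpha,\alpha'$ on $S_{j-1}$:

$$
v^\alpha=v^{\alpha'}\quad\Longrightarrow\quad v^{\alpha\beta}=v^{\alpha'\beta}\ \text{ for every choice }\beta\text{ on }C_j.\tag{2}
$$

It holds because $v^{\alpha\beta}$ then solves the equations that define $v^{\alpha'\beta}$.

**Proof of Lemma 3.1.** Suppose that $\pi|_{C_j}$ is not efficient. Let $\sigma$ arise from $\pi$ by substituting a dominating choice on $C_j$. Then $v^\sigma>_Pv^\pi$ on $S_j$, and the policies agree outside $S_j$. By Lemma A.1, $\sigma$ dominates $\pi$.

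Conversely, let $\sigma$ dominate $\pi$. Take the least $j$ such that their values differ on $C_j$, and put $\alpha=\pi|_{S_{j-1}}$ and $\beta=\sigma|_{C_j}$. By (2), $v^{\alpha\beta}$ equals $v^\sigma$ on $S_j$. Thus $\alpha\beta$ dominates $\pi|_{S_j}$, and $\pi|_{C_j}$ is not efficient. ∎

**Proof of Theorem 3.2.** Consider one call. An efficient entry leaves $X$ only by being selected, so it is selected exactly once.

Suppose that a selected entry $e$ were dominated by an entry $e'$ of the initial table. Since $e'$ has a larger sum, it has already left $X$. So an earlier selected entry equals or dominates $e'$. That entry dominates $e$ and would have deleted it, a contradiction. Hence precisely the efficient choices are selected, and Lemma 3.1 gives correctness.

Every table starts nonempty, so every call produces an output. Between two outputs, the algorithm returns through calls with empty tables, makes one selection, and descends with one new table and one selection per level. This takes at most $qW$ evaluations and $O(qW)$ vector comparisons. The same bound holds before the first output and after the last. At most $q\le n$ tables are stored at a time.

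The modified algorithm selects one choice for each efficient value vector. By (2), a table depends on $\alpha$ only through $v^\alpha$. Induction on $j$, using Lemma 3.1, shows that exactly one policy is generated for each Pareto optimal value vector on $S_j$. ∎

**Proof of Proposition 3.3.** Take the sink and $N=n-2$ variable states from Section 4.2, now with $z_a=a/(2m)$. Give $h$ two actions that lead to the sink, *safe* and *bold*, with signed rewards $(3,2,1)$ and $(1,2,3)$. The model is acyclic, and policies that differ at $h$ are incomparable.

By (1), lowering an $x_i$ under *safe* gives a dominating policy, and so does raising an $x_i$ under *bold*. Hence the frontier has two elements.

The algorithm of [1] generates every policy reachable by at most $n$ single-state changes, none of which yields a policy dominated by its predecessor. From $(y,x)$ it therefore reaches all $(\text{safe},x')$ with $x'\le x$ and all $(\text{bold},x')$ with $x'\ge x$. The sizes of these two sets have product $\prod_i(x_i+1)(m-x_i)\ge m^N$. So one of them has at least $m^{N/2}$ elements. ∎

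**Proof of Theorem 3.4.** Fix $\sigma\in\mathcal P_{\rm Pareto}\setminus F$. As there are at least two policies, $c\ge1$.

Suppose first that some $\pi\in F$ has $v^\pi=v^\sigma$. Choose such a $\pi$ that differs from $\sigma$ in the fewest states, and change one of these actions to that of $\sigma$. The vector $v^\sigma$ solves the equations of the new policy, which is therefore Pareto optimal. It lies outside $F$ by the choice of $\pi$.

Otherwise, choose $\pi\in F$ and $j\ge0$ such that $v^\pi=v^\sigma$ on $S_j$, with $j$ as large as possible. Then $j<q$. Let $\rho$ follow $\sigma$ on $C_{j+1}$ and $\pi$ elsewhere. It differs from $\pi$ in at most $c$ states, and (2) gives $v^\rho=v^\sigma$ on $S_{j+1}$.

By Lemma 3.1, $\sigma|_{S_{j+1}}$ is Pareto optimal on $S_{j+1}$. So any $\pi'\in F$ with $v^{\pi'}\ge v^\rho$ would satisfy $v^{\pi'}=v^\sigma$ on $S_{j+1}$, contrary to the maximality of $j$. Thus $\rho$ neither belongs to $F$ nor is dominated by a member of $F$. ∎

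**Proof of Lemma 4.1.** Fix $\pi=(y,x)$ and a scenario $k$, and write $v=v_k^\pi$. Let $\lambda$ be $(3,2,1)$, $(1,2,3)$ or $(1,1,1)$ according as $y$ is *safe*, *bold* or *test*. Let $\chi=1$ if $y$ is *test*, and $\chi=0$ otherwise.

*Step 1: values.* For $s\in D$ put $\theta_s=|v(s')-v(s)|/d_s$. The only freedom in row $s$ is to shift mass between $s$ and $s'$, so

$$
Q_k(s,z,v)=\gamma(Pv)(s)+\varepsilon\,\frac{kz(\theta_s-2)}{\Gamma(h,s)}.\tag{3}
$$

Solving the value equations gives $v=\lambda_kg+\varepsilon\Gamma f$, where

$$
f(h)=\frac{\chi b_k}{g(h)},\qquad f(s)=\frac{kx_s(\theta_s-2)}{\Gamma(h,s)}\quad(s\in D),
$$

and $f=0$ outside $C$.

All signed rewards have absolute value at most $4$. Thus $\|v\|_\infty\le4B$, so $0\le\theta_s\le8B^2$ and $\|f\|_\infty\le B^5$. The matrix $\Gamma$ is nonnegative with row sums $1/(1-\gamma)\le B$. Therefore

$$
\|v-\lambda_kg\|_\infty\le B^{-4},\qquad|\theta_s-\lambda_k|\le2B^{-3}.\tag{4}
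$$

Row $h$ of $v=\lambda_kg+\varepsilon\Gamma f$, together with $\Sigma(x)\le B$, now yields

$$
v(h)=\lambda_kg(h)+\varepsilon\big(\chi b_k+k(\lambda_k-2)\Sigma(x)+\xi\big),\qquad|\xi|\le2B^{-2}<\tfrac1{10}.\tag{5}
$$

*Step 2: gradients.* By (3) and (4), the signs of $\nabla(\pi,s,z)$ for $s\in D$ are those of $z-x_s$ times

$$
(-1,0,-1)\ \text{for safe},\qquad(1,0,1)\ \text{for bold},\qquad(1,0,-1)\ \text{for test}.\tag{6}
$$

So all gradients of $\sigma\in\{\pi_{\rm safe},\pi_{\rm bold}\}$ outside $h$ are nonpositive, and they are nonzero for actions that $\sigma$ does not use. By Lemma A.1, $\sigma$ dominates every other policy with the same action at $h$. It also dominates every $\pi$ with $v^\sigma(h)>_Pv^\pi(h)$.

By (4) and $g(h)\ge1$, a larger $\lambda_k$ gives a strictly larger $v_k(h)$. A policy that dominates $\pi_{\rm safe}$ would thus have to use *safe*, which we have just excluded. Hence $\pi_{\rm safe}$ is Pareto optimal, and likewise $\pi_{\rm bold}$.

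*Step 3: test policies.* For $\pi=(\text{test},x)$, equation (5) gives

$$
\begin{aligned}
v_{-1}^\pi(h)-v_{-1}^{\pi_{\rm bold}}(h)&=\varepsilon\big(\Sigma(x)-T+\tfrac12+\xi'\big),\\
v_1^\pi(h)-v_1^{\pi_{\rm safe}}(h)&=\varepsilon\big(T-\Sigma(x)+\tfrac12+\xi''\big),
\end{aligned}
$$

with $|\xi'|,|\xi''|<\frac15$. In each comparison, $\pi$ is strictly worse at $h$ in the other two scenarios. So $\pi_{\rm bold}$ dominates $\pi$ if $\Sigma(x)<T$, and $\pi_{\rm safe}$ dominates $\pi$ if $\Sigma(x)>T$.

If $\Sigma(x)=T$, both differences are positive, and neither policy dominates $\pi$. A Pareto optimal policy that equals or dominates $\pi$ is then a third element of the frontier. ∎

**Proof of Theorem 4.2.** Let $C$ be a largest component and number the states of $D$. Take $Z_i=\{0,3^i,2\cdot3^i\}$ and $T=\sum_i3^i$. By uniqueness of ternary expansions, the only solution is $x^*=(3^i)_i$.

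Put $F=\{\pi_{\rm safe},\pi_{\rm bold}\}$ and $\pi^*=(\text{test},x^*)$. By Lemma 4.1, the frontier is $F\cup\{\pi^*\}$, and all other policies are dominated by a member of $F$. Since $\pi^*$ differs from both members on all of $C$, part (a) follows.

By (4), $\pi^*$ maximizes no scenario, so the heuristic starts from $F$. Each of its rounds changes one action of a stored policy and then repeatedly applies changes with gradient $>_P0$. It keeps the result only if no stored policy dominates it.

After the first change, a policy that uses *test* has $x\in\{x^-,x^+\}$. By (6), $x$ does not change as long as *test* is used. A gradient at $h$ is a difference of rewards, and it has a negative entry for every change away from *safe* or *bold*. So neither of these actions is abandoned during the improvement steps. The round therefore never produces $\pi^*$, and the stored set remains $F$. ∎

**Proof of Theorem 4.3.** (a) Subset sum with items $a_s$ is the list-sum problem with $Z_s=\{0,a_s\}$. Apply Lemma 4.1 to a cycle or path with one more vertex than there are items.

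(b) If $c(G)$ is bounded, use Theorem 3.2. Otherwise we reduce from finding a clique of size $\ell$, which is W[1]-hard [18], by a standard digit encoding.

Let the input graph have vertices $1,\dots,\nu$ and at least one edge. Use numbers in base $2\nu+1$, with one digit for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,\ell\}$. Unspecified digits are zero.

- List $i$ has, for each vertex $a$, the number with digit $a$ in all positions $(i,j)$.
- For $i<j$, list $\{i,j\}$ has, for each ordered pair $(a,a')$ of adjacent vertices, the number with digit $\nu-a$ at $(i,j)$ and $\nu-a'$ at $(j,i)$.

All digits of the target equal $\nu$. No carries occur, so a solution exists exactly if there is an $\ell$-clique.

Enumerate $\mathcal G$ until a graph with $c(G)>\ell+\binom\ell2$ appears. The time for this depends only on $\ell$. Add lists $\{0\}$ as needed and build the model of Section 4.1. Run the supposed output-polynomial algorithm for the time it is allowed on a frontier of size two. By Lemma 4.1, it halts with two policies if and only if there is no clique. This is a fixed-parameter algorithm, so FPT = W[1]. ∎

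**Proof of Lemma 4.4.** If $y$ is *stop*, then $v(h)=(3,2,1)$. If $(y,y')=(\text{go},\text{stop})$, then $v(h)=(1,2,3)$. By (1) and Lemma A.1, each of

$$
\sigma_1=(\text{stop},\text{stop},\mathbf 0),\quad\sigma_2=(\text{stop},\text{go},\mathbf 0),\quad\sigma_3=(\text{go},\text{stop},(m-1)\mathbf 1)
$$

has nonpositive gradients at the variables and dominates all other policies with the same $(y,y')$.

Now let $\pi=(\text{go},\text{go},x)$. The sink has value $0$, and every cycle other than its loop passes through $h$. Insert a number $u$ in (1) and evaluate the remaining equations in order. Let $\Phi_k(u)$ be the resulting value at $h$. The map $\Phi_k$ is a nondecreasing contraction with fixed point $v_k^\pi(h)$. Hence $v_k^\pi(h)-u$ has the same sign as $\Phi_k(u)-u$.

At $u=2$, all variables and gates have values in $[0,\frac12]$, and $t_0,t_1$ have values at most $1$. Thus $\Phi_k(2)\le1+\gamma^2<2$, and $v_k^\pi(h)<2$ for all $k$.

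At $u=1$, variable $i$ has value $-k\gamma z_{x_i}$, and $t_0$ has value $\gamma^2(\mu-k\bar z(x))$. The difference $\Phi_k(1)-1$ is $\gamma^2$ times the smaller of the values of $t_0,t_1$ for $k=-1$, and $\gamma^2$ times the larger for $k=1$.

- For $k=1$, no gate has a positive value, so $t_1$ is negative. Hence $v_1^\pi(h)>1$ if and only if $\bar z(x)<\mu$.
- For $k=-1$, the state $t_0$ is positive, and the input $[x_i\ge a]$ has value $\tau K^{x_i-a+1}$. An AND gate takes $\gamma$ times the minimum of its arguments, and an OR gate takes $\gamma$ times their mean. By induction, false gates have values in $[0,\tau]$, and true gates of depth $j\le d$ have values at least $(\gamma/2)^jK\tau>\tau$. Hence $v_{-1}^\pi(h)>1$ if and only if $\Psi(x)=1$.

This proves the first claim. The second follows because both inequalities pass to dominating policies.

Finally, let $x$ be infeasible. If $v_1^\pi(h)\le1$, then $(3,2,1)>_Pv^\pi(h)$, and $\sigma_2$ dominates $\pi$ by Lemma A.1. If $v_{-1}^\pi(h)\le1$, then $(1,2,3)>_Pv^\pi(h)$. Both $\pi$ and $\sigma_3$ satisfy $v(h')=v(h)/\gamma$, so $\sigma_3$ dominates $\pi$ by the same lemma. Without a feasible $x$, the frontier is therefore contained in $\{\sigma_1,\sigma_2,\sigma_3\}$. ∎

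**Proof of Theorem 4.5.** *(i) implies (ii).* Given a circuit with $\nu$ inputs, let $N$ be least with $m^N\ge2^\nu$. Read $x\in\{0,\dots,m-1\}^N$ as an integer in base $m$, and feed its lowest $\nu$ bits to the circuit. Every input arises in this way. We obtain a circuit $\Xi$ of polynomial size in the tests $[x_i\ge a]$ with $1\le a<m$. By De Morgan's laws, we may assume that only these tests are negated.

Let $\#_a(x)$ be the number of indices $i$ with $x_i\ge a$. For each of the polynomially many vectors $(\ell_1,\dots,\ell_{m-1})\in\{0,\dots,N\}^{m-1}$, form a monotone circuit $\Psi$ as in [14]:

- Replace each negated test $\neg[x_i\ge a]$ by "at least $\ell_a$ indices $j\ne i$ have $x_j\ge a$".
- Take the conjunction of the result with all conditions $\#_a(x)\ge\ell_a$.

Threshold functions have monotone circuits of polynomial size, for instance from sorting networks. If $\#_a(x)=\ell_a$ for all $a$, then $\Psi(x)=\Xi(x)$.

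Define the budget by

$$
N\mu=(N+1)z_0+\sum_{a=1}^{m-1}(z_a-z_{a-1})\ell_a .
$$

Then $0<\mu\le z_0+z_{m-1}\le\frac19+\frac13<\frac12$. Moreover,

$$
N\big(\bar z(x)-\mu\big)=-z_0+\sum_{a=1}^{m-1}(z_a-z_{a-1})\big(\#_a(x)-\ell_a\big).
$$

Since $z_a-z_{a-1}\ge z_0$, a vector with $\#_a(x)\ge\ell_a$ for all $a$ meets the budget exactly if all these inequalities are equalities. So $x$ is feasible if and only if its counts are the $\ell_a$ and $\Xi(x)=1$. The given circuit is thus satisfiable if and only if one of these instances has a feasible vector.

Each resulting model has polynomial size and $c\le N+2$. Run the algorithm of (i) for the time it is allowed when $c=N+2$ and the frontier has size three. If it does not halt, a feasible vector exists by Lemma 4.4. If it halts, its output shows whether one exists. The total time is $m^{\delta(N+2)}\operatorname{poly}(M)=2^{\delta\nu}\operatorname{poly}(M)$.

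*(ii) implies (i).* Run Algorithm 1 without building the tables, and let each call store only the entries it has selected. There are at most $|\mathcal P_{\rm Pareto}|$ of these. A choice $\beta$ can be encoded by $\lceil\log_2W\rceil$ bits.

Consider the condition that $\beta$ is neither selected nor dominated by a selected entry, and that its value sum is at least a given rational. This can be checked in polynomial time. It is therefore expressed by a circuit with $\lceil\log_2W\rceil$ inputs, constructible in time $\operatorname{poly}(L,|\mathcal P_{\rm Pareto}|)$.

Value sums have polynomial bit length, so distinct sums differ by at least $2^{-\operatorname{poly}(L)}$. Binary search on the sum, followed by fixing the bits of $\beta$ one at a time, implements lines 4 and 5 with $\operatorname{poly}(L)$ satisfiability queries. Every selection leads to an output, so these lines run $O(n|\mathcal P_{\rm Pareto}|)$ times. Since $W\le m^c$, statement (i) follows. ∎

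**Proof of Corollary 4.6.** There are rational constants $0<\kappa_1<\kappa_2<1$ for which it is NP-hard to distinguish $N$-vertex graphs with a vertex cover of size at most $\kappa_1N$ from those with no cover of size less than $\kappa_2N$ [19]. Use Section 4.2 with $m=2$ and

$$
\Psi=\bigwedge_{\text{edges }\{i,j\}}\big([x_i\ge1]\vee[x_j\ge1]\big),\qquad\mu=z_0+\kappa_2(z_1-z_0).
$$

The feasible vectors are the covers of size less than $\kappa_2N$. Since $d=2$, the numbers $K,\tau,z_0,z_1,\mu$ depend only on $\gamma$.

For a cover $x$ of size at most $\kappa_1N$, the computation in Lemma 4.4 gives $\Phi_{\pm1}(1)\ge1+\eta'$, where

$$
\eta'=\gamma^2\min\Big\{\gamma^2\mu,\ \gamma\tau\big((\gamma/2)^2K-1\big),\ \gamma^2(\kappa_2-\kappa_1)(z_1-z_0)\Big\}>0.
$$

As $\Phi_k$ is nondecreasing, the policy $(\text{go},\text{go},x)$ has $v_{\pm1}(h)\ge1+\eta'$. By Lemma 4.4, any set $F$ with error at most $\eta'/2$ then contains a policy $(\text{go},\text{go},x')$ with $x'$ feasible. If there is no cover of size less than $\kappa_2N$, there is no such policy, and the frontier has at most three elements. Running the supposed algorithm with the time limit for a frontier of size three distinguishes the two cases.

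The signed rewards are bounded by $R=3/\gamma$, so the shifted rewards lie in $[0,4R]$. Divide them by $4R$ and take $\eta=\eta'/(8R)$. ∎
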